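# The Fitted Scale Controls the Error at Every EM Fixed Point of a Normal Mixture with Comparable Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite normal mixtures can approximate any probability density function (pdf), but the mixtures used in practice come from the EM algorithm and need not maximize the likelihood. We bound the error of every fixed point of EM, whatever its likelihood or number of components, provided that its covariance eigenvalues lie within a fixed factor of a common value $\sigma^2$. For a sample of size $N$ from any pdf on $\mathbb R^n$, these fixed points are simultaneously $\mathcal L_1$ consistent when $\sigma\to0$ and $N\sigma^n\to\infty$. If the log-density is $\beta$-Hölder with polynomially growing constants, and the tails are of stretched exponential type, their squared Hellinger error is $O(N^\epsilon\{\sigma^{2\beta}+(N\sigma^n)^{-1}\})$ with high probability, for each $\epsilon>0$. This holds for all $\beta>0$ when the components share a spherical covariance, and for $\beta\le4$ otherwise.

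In the shared spherical case, we also study EM with a variance floor and with divisor $N+1$ in the variance update. Given sufficiently many components, it reaches an approximate fixed point near the floor from any absolutely continuous random start. With a suitable floor, it is therefore consistent for every pdf and attains the minimax exponent on each of the smoothness classes above. We do not bound the number of components that this requires.

## 1 Introduction

Let $\phi_\theta$ be the normal pdf on $\mathbb R^n$ with parameter $\theta=(\mu,\Sigma)$, and write $\phi_\sigma$ when $\theta=(0,\sigma^2I)$. For a probability measure $G$ on the parameters, define
$$h_G(x)=\int\phi_\theta(x)\,G(d\theta).$$
If $G=\sum_{i=1}^mc_i\delta_{\theta_i}$, we call $h_G$ an $m$-component normal mixture. Let $X_1,\dots,X_N$ be independent with pdf $f$, and put $P_N\psi=N^{-1}\sum_j\psi(X_j)$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B_r$ for the closed ball of radius $r$ about the origin, and $\mathrm{He}^2(f,h)=\int(\sqrt f-\sqrt h)^2$ for the squared Hellinger distance.

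The usual justification for fitting a mixture to an unknown $f$ is the folk theorem that mixtures can approximate any pdf. Nguyen, Nguyen, Chamroukhi and McLachlan [17] made this precise for general component pdfs. For normal components, their theorem includes the following statement.

**Theorem 1** (Nguyen et al., 2019, Thm. 5). *A pdf $f$ is a limit of finite location-scale normal mixtures in $\mathcal L_1$ if it is continuous, in $\mathcal L_p$ if $f\in\mathcal L_p$ and $1<p<\infty$, and uniformly if it is continuous and vanishes at infinity.*

The continuity assumption for $\mathcal L_1$ was removed in [18], and Kullback–Leibler approximation is treated in [15]. These are existence results. Their statistical counterparts give rates for global or nearly global optimizers of a likelihood or least-squares criterion [7, 14, 16, 19], or for posterior distributions [11].

In applications, however, mixtures are fitted by the EM algorithm [5], whose fixed points are only stationary points of the likelihood. The difference can be large.

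**Theorem 2** (Jin et al., 2016 [10]). *For every $m\ge3$ and $C>0$, there is an equally weighted mixture of $m$ unit-variance normal pdfs whose population log-likelihood, as a function of the $m$ means, has a local maximum at least $C$ below the global maximum.*

Positive results for EM mostly assume that $f$ is itself a normal mixture with known covariance. They cover two balanced components [23], overparameterized gradient EM under a separation condition [26], and population EM on the line [27]. The structure of local optima for such targets is studied in [3]. Following the mean-field approach of [4], the papers [22, 24] analyze a different algorithm, Wasserstein–Fisher–Rao descent, for computing the nonparametric maximum likelihood estimator.

These results leave open whether the mixture that EM actually returns approximates a general $f$. In this article, we show that its error can be bounded using only the scale of its components, provided that their covariances are comparable. A fixed point of scale $\sigma$ is consistent under the same conditions as a kernel estimator of bandwidth $\sigma$. With a shared spherical covariance, it also obeys the error bound of a kernel estimator of arbitrarily high order, up to a factor $N^\epsilon$. We then show that, in the shared case, randomly started EM with many components reaches any prescribed scale. To our knowledge, no error bound for all fixed points was previously available for nonparametric targets.

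Section 2 contains the main theorem and its proof. Section 3 discusses its scope, and the Appendix lists the standard results that we use.

## 2 Main result

Given $G$, write $h=h_G$. The E-step defines a pair $(X,\Theta)$, with $\Theta=(M,\Sigma)$, whose joint law is
$$P_N(dx)\,\frac{\phi_\theta(x)}{h(x)}\,G(d\theta).$$
The symbols $\mathrm E$ and $\mathrm P$ refer to this law and its extensions, with the sample held fixed. Put
$$D(\theta)=P_N[\phi_\theta/h],\qquad T(\theta)=\mathrm E[X\mid\Theta=\theta].$$
Then $\Theta$ has law $D\,G$. An EM step multiplies the weight of $\theta$ by $D(\theta)$ and moves its mean to $T(\theta)$.

For $\kappa\ge1$, let $\mathcal F_N(\kappa)$ be the set of pairs $(G,\sigma)$ with the following properties. For $G$-almost every $\theta$, the mean lies in the convex hull of the sample and $\kappa^{-1}\sigma^2I\preceq\Sigma\preceq\sigma^2I$. In addition,
$$\int|D-1|\,dG\le N^{-2},\tag{S1}$$
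$$\mathrm E|T(\Theta)-M|\le\sigma/N,\tag{S2}$$
$$P_N[\sigma^2\Delta h/h]\le n/N.\tag{S3}$$
The case $\kappa=1$ is that of a shared spherical covariance.

All three left-hand sides vanish at every fixed point of ordinary EM. This is so for any $m$, and for spherical, diagonal or full covariances, shared or not. For (S1) and (S2) it is immediate. For (S3), the heat equation shows that $\frac12P_N[\Delta h/h]$ is the derivative of $P_N\log h$ along $\Sigma_i\mapsto\Sigma_i+tI$, which is zero at a stationary point.

**Algorithm 1.** Choose a floor $b>0$, an initial scale $\sigma>0$, and an absolutely continuous distribution $G_0$ on $\mathbb R^n$. Draw $\mu_1,\mu_2,\dots$ independently from $G_0$, keep the first $m$, and set $c_i=1/m$. Repeat the following updates, in order:
$$\tau_{ij}=\frac{c_i\phi_\sigma(X_j-\mu_i)}{\sum_lc_l\phi_\sigma(X_j-\mu_l)},\qquad c_i\leftarrow\frac1N\sum_j\tau_{ij},\qquad\mu_i\leftarrow\frac{\sum_j\tau_{ij}X_j}{\sum_j\tau_{ij}},$$
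$$\sigma^2\leftarrow\max\Big\{b^2,\ \frac1{n(N+1)}\sum_{i,j}\tau_{ij}|X_j-\mu_i|^2\Big\}.$$
Stop after the first iteration at which $\sigma\le2b$ and $(G,\sigma)\in\mathcal F_N(1)$.

Apart from the floor and the divisor $N+1$, these are the usual EM updates.

For $\beta>0$ and $L\ge1$, let $\mathcal H(\beta,L)$ be the class of pdfs $f=e^{-V}$ such that
$$\|V\|_{\mathcal C^\beta(\mathbb B_r)}\le Lr^L\quad(r\ge1),\qquad V(x)\ge|x|^{1/L}-L.$$
The $\mathcal C^\beta$ norm controls the derivatives up to order $k=\lceil\beta\rceil-1$, and the Hölder seminorm of exponent $\beta-k$ of those of order $k$. Similar classes are used in [11, 14].

**Theorem 3** (Main result). *Fix $\kappa\ge1$.*

**(a)** *Let $f$ be any pdf. If $b_N\le b_N'$, $b_N'\to0$ and $Nb_N^n\to\infty$, then, almost surely,*
$$\sup\big\{\|f-h_G\|_{\mathcal L_1}:(G,\sigma)\in\mathcal F_N(\kappa),\ b_N\le\sigma\le b_N'\big\}\to0.$$

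**(b)** *Let $f\in\mathcal H(\beta,L)$, and suppose that $\kappa=1$ or $\beta\le4$. For every $\epsilon>0$ there is $C=C(n,\beta,L,\kappa,\epsilon)$ such that, with probability at least $1-CN^{-2}$, every $(G,\sigma)\in\mathcal F_N(\kappa)$ satisfies*
$$\mathrm{He}^2(f,h_G)\le CN^\epsilon\Big(\sigma^{2\beta}+\frac1{N\sigma^n}\Big).$$

**(c)** *Fix a sample that is not contained in an affine hyperplane, together with $b$, $G_0$ and the initial scale. There is a finite $k_0$ such that, for almost every sequence of initial means and all sufficiently large $m$, Algorithm 1 stops within $k_0$ iterations.*

**(d)** *Let $\hat h_N$ be the output of any run of Algorithm 1, with floor $b_N$, that stops. If $b_N\to0$ and $Nb_N^n\to\infty$, then $\|f-\hat h_N\|_{\mathcal L_1}\to0$ almost surely, for every pdf $f$. If $f\in\mathcal H(\beta,L)$, with any $\beta>0$, and $b_N=N^{-1/(2\beta+n)}$, then for every $\epsilon>0$, with probability at least $1-CN^{-2}$,*
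$$\mathrm{He}^2(f,\hat h_N)\le CN^{-2\beta/(2\beta+n)+\epsilon},$$
*where $C=C(n,\beta,L,\epsilon)$. The same bound holds for all later iterates if the iteration is continued.*

### 2.1 Technical preliminaries

In Lemmas 1 and 2, we take $(G,\sigma)\in\mathcal F_N(\kappa)$ and $h=h_G$. Define
$$\Psi(x)=\frac1{h(x)}\int\sigma^2|\Sigma^{-1}(x-\mu)|^2\phi_\theta(x)\,G(d\theta).$$
A *test function of size $\alpha$* is a function
$$A(x)=\int\{a(\theta)+a_1(\theta)^\top(x-\mu)/\sigma\}\,\phi_\theta(x)\,G(d\theta),\qquad|a|,|a_1|\le\alpha.$$

**Lemma 1.** *The following statements hold.*

(i) *$\sigma^2\Delta h/h\ge\Psi-\kappa n$ everywhere, and $\mathrm E|X-M|^2\le2\kappa n\sigma^2$.*

(ii) *If $N\ge4$ and $\sigma\le1/11$, then $h(X_j)\ge N^{-1}e^{-\Psi(X_j)}$ for each $j$.*

(iii) *A test function of size $\alpha$ satisfies $|A|/h\le2\alpha(1+\Psi)$ and $|P_N[A/h]-\int A|\le2\alpha/N$.*

*Proof.* We have $\Delta\phi_\theta/\phi_\theta=|\Sigma^{-1}(x-\mu)|^2-\operatorname{tr}\Sigma^{-1}$, and
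$$|x-\mu|^2/\sigma^2\le(x-\mu)^\top\Sigma^{-1}(x-\mu)\le\sigma^2|\Sigma^{-1}(x-\mu)|^2.\tag{1}$$
Together with (S3), these give (i).

For (ii), let $x=X_j$ and consider the set of $\theta$ with $\sigma^2|\Sigma^{-1}(x-\mu)|^2\le2\Psi(x)$. By Markov's inequality, its conditional probability given $X=x$ is at least $1/2$. By (S1), its $G$-measure is at least $1/(2N)-N^{-2}\ge1/(4N)$. On this set, (1) gives $\phi_\theta(x)\ge(2\pi\sigma^2)^{-n/2}e^{-\Psi(x)}\ge4e^{-\Psi(x)}$.

The first bound in (iii) follows from (1). For the second, note that $\int A=\int a\,dG$ and
$$P_N[A/h]=\int aD\,dG+\mathrm E\big[a_1(\Theta)^\top(T(\Theta)-M)\big]/\sigma,$$
and apply (S1) and (S2). ∎

A fixed point may assign an extremely small density to some observations. We therefore regularize the denominators, as is done in empirical Bayes theory [9]. The next lemma shows that (S3) pays for the resulting error.

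**Lemma 2.** *Let $N\ge4$ and $\sigma\le1/11$. Put*
$$\rho=N^{-4},\qquad\tilde h=h+\rho,\qquad\omega=\rho/\tilde h,\qquad\Omega=P_N[\omega(1+\Psi)].$$
*Then, for $C=C(n,\kappa)$ and each test function $A$ of size $\alpha$,*
$$P_N[\sigma^2\Delta h/\tilde h]\le C/N-\Omega/2,\tag{2}$$
$$\Big|P_N[A/\tilde h]-\int A\Big|\le2\alpha(\Omega+1/N),\tag{3}$$
$$P_N\log(\tilde h/h)\le2\Omega.\tag{4}$$

*Proof.* We use the identity $1/\tilde h=(1-\omega)/h$. At a sample point with $\Psi>2\kappa n+1$, Lemma 1(i) gives $\sigma^2\Delta h/h\ge(1+\Psi)/2$. At any other sample point, $\sigma^2\Delta h/h\ge-\kappa n$, and Lemma 1(ii) gives $\omega\le CN^{-3}$. Hence
$$P_N[\omega\sigma^2\Delta h/h]\ge\Omega/2-CN^{-3},$$
and (S3) yields (2). Inequality (3) follows from Lemma 1(iii).

If $h\ge\rho$ at a sample point, then $\log(\tilde h/h)\le\rho/h\le2\omega$. Otherwise $\omega>1/2$ and $\tilde h/h\le2\rho Ne^\Psi\le e^\Psi$. This proves (4). ∎

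The last lemma is a nonautonomous form of the stable manifold argument for avoiding saddle points (cf. [10, 12]).

**Lemma 3.** *Let $T_k:\mathbb R^n\to\mathbb R^n$ be local $\mathcal C^1$ diffeomorphisms that converge to $T$ in $\mathcal C^1$ on compact sets, where $\nabla T$ is symmetric and positive semidefinite. For almost every $y_0$, the orbit $y_{k+1}=T_k(y_k)$ does not converge to a point at which $\nabla T$ has an eigenvalue greater than $1$.*

*Proof.* Fix such a point $p$, and let $\lambda$ be the least eigenvalue of $\nabla T(p)$ that exceeds $1$. Decompose vectors orthogonally as $z=z^++z^-$, according to the eigenvalues in $(1,\infty)$ and $[0,1]$. Take $\eta>0$ with $\lambda-2\eta>1+2\eta$. There are an open ball $\mathbb U$ about $p$ and an index $k_1$ such that $\|\nabla T_k-\nabla T(p)\|\le\eta$ on $\mathbb U$ for $k\ge k_1$.

Suppose that the difference $z$ of two points of $\mathbb U$ satisfies $|z^+|\ge|z^-|$. The difference $\bar z$ of their images under such a $T_k$ then satisfies
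$$|\bar z^+|\ge(\lambda-2\eta)|z^+|,\qquad|\bar z^-|\le(1+2\eta)|z^+|.$$
Thus the inequality persists, and the difference grows geometrically.

It follows that two distinct points whose orbits remain in $\mathbb U$ from a given time $k\ge k_1$ onward satisfy $|z^+|<|z^-|$. The set of these points is a Lipschitz graph over a subset of a proper subspace, so it is null. Its preimage under $T_{k-1}\circ\dots\circ T_0$ is also null. Countably many balls $\mathbb U$ cover all the points $p$ under consideration. ∎

### 2.2 Proof of Theorem 3(a)

By Lemma 6, we may fix a sample path on which, for every integer $j\ge1$, the histogram with bin width $b_N/j$ converges to $f$ in $\mathcal L_1$. Take any sequence of admissible pairs $(G,\sigma)$, possibly along a subsequence of $N$. It suffices to show that $\|f-h\|_{\mathcal L_1}\to0$.

Letting $j$ increase slowly with $N$, we can couple $(X,\Theta)$ with a variable $X'$ of pdf $f$, so that $|X-X'|/\sigma\to0$ in probability. Define
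$$h^*(x)=\sigma^{-n}\int e^{-|x-\mu|/\sigma}\,G(d\theta).$$
Then $\int h^*$ is a constant, $\sigma^k|\nabla^kh|\le C_kh^*$ for every $k$, and $h^*(x+\sigma y)\le e^{|y|}h^*(x)$. The set $\{h^*>r\}$ has Lebesgue measure at most $C/r$. Hence $h^*(X')$ and $h^*(X)$ are tight.

The variables $1/h(X)$ are also tight. To see this, let $Q(\mu)$ be the cell containing $\mu$ in a grid of mesh $\sigma$, and let $G_1$ be the distribution of the means under $G$. On the event $|X-M|\le r\sigma$, we have $h(X)\ge c_r\sigma^{-n}G_1(Q(M))$. Counting cells and using (S1) gives
$$\mathrm P\{|M|\le r,\ G_1(Q(M))\le t\sigma^n\}\le C_rt+N^{-2}.$$
Both $M$ and $|X-M|/\sigma$ are tight, by Lemma 1(i), and the claim follows.

In this subsection, $\rho\in(0,1)$ is a free parameter. Call a nonnegative quantity *negligible* if its $\limsup$ as $N\to\infty$ tends to zero as $\rho\to0$.

*Step 1: $h$ is nearly constant at scale $\sigma$.* Put
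$$\zeta=e^{-\rho h^*},\qquad\xi=\sigma\nabla\log(h+\rho),\qquad\psi=\frac{\zeta\,\sigma^2\Delta h}{h+\rho}.$$
Since $\sigma^2\Delta h/h\ge-\kappa n$, condition (S3) gives
$$\mathrm E\psi(X)\le\frac nN+\kappa n\,\mathrm E\Big[1-\frac{\zeta h}{h+\rho}(X)\Big].$$
The right-hand side is negligible, by tightness. For fixed $\rho$, both $\psi$ and $\sigma\nabla\psi$ are bounded uniformly in $N$. Hence $\int f\psi-\mathrm E\psi(X)\to0$.

We have $\psi=\zeta(\sigma\operatorname{div}\xi+|\xi|^2)$ and $\sigma|\nabla\zeta|\le\zeta\rho h^*$. Therefore, almost everywhere,
$$\psi\ge\sigma\operatorname{div}(\zeta\xi)+\tfrac12\zeta|\xi|^2-\tfrac12\zeta(\rho h^*)^2.$$
For fixed $\rho$, the functions $\zeta\xi$ and $\sigma\operatorname{div}(\zeta\xi)$ are uniformly bounded. Approximating $f$ in $\mathcal L_1$ by smooth compactly supported functions and integrating by parts, we obtain $\int f\sigma\operatorname{div}(\zeta\xi)\to0$. The function $\zeta(\rho h^*)^2$ is bounded by $1$, and its integral against $f$ is negligible by tightness. We conclude that
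$$\int f\zeta|\xi|^2\ \text{ is negligible.}\tag{5}$$

*Step 2: $h$ has the correct height.* Let
$$t=\frac{f-h}{f+h+2\rho}=\tanh\Big(\frac12\log\frac{f+\rho}{h+\rho}\Big).$$
For an independent standard normal vector $Z$, write $M+\Sigma^{1/2}Z=X'+\sigma Y$. By (S1), the pdf of this vector is within $N^{-2}$ of $h$ in $\mathcal L_1$. The variables $Y$ are tight, and the conditional pdf of $Y$ given $X'$ is at most $\kappa^{n/2}$. Thus, for each $r>0$,
$$\int(f-h)t\le N^{-2}+2\mathrm P(|Y|>r)+\kappa^{n/2}\int_{|y|\le r}\mathrm E|t(X')-t(X'+\sigma y)|\,dy.\tag{6}$$

Fix $r$, and consider increments from $X'$ to $X'+\sigma y$, uniformly over $|y|\le r$. The increment of $\log(f+\rho)$ tends to zero in probability, because translation is continuous in $\mathcal L_1$.

Outside an event of negligible probability, $\rho h^*(X')\le e^{-r}$. Then $\zeta\ge e^{-1}$ along the segment, so the increment of $\log(h+\rho)$ has absolute value at most
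$$er\int_0^1(\zeta|\xi|)(X'+z\sigma y)\,dz.$$
As $\zeta\xi$ is bounded for fixed $\rho$, this has expectation $er\int f\zeta|\xi|+o(1)$, which is negligible by (5).

Since $|t|\le1$, the last term of (6) is negligible. As $r$ is arbitrary, so is
$$J=\int(f-h)t=\int\frac{(f-h)^2}{f+h+2\rho}.$$
Finally, the Cauchy–Schwarz inequality on $\{f>\max(h,\rho)\}$ gives
$$\|f-h\|_{\mathcal L_1}=2\int(f-h)_+\le2\int_{\{f\le\rho\}}f+4\sqrt J.$$
Let $N\to\infty$ and then $\rho\to0$. ∎

### 2.3 Proof of Theorem 3(b)

Since $\mathrm{He}^2\le2$, it suffices to treat large $N$ and
$$N^{-1/n}\le\sigma\le N^{-c_0},\tag{7}$$
with $c_0=\epsilon/(2\beta)$. The argument works for any fixed $c_0>0$. Put
$$\delta^2=\sigma^{2\beta}+(N\sigma^n)^{-1},\qquad\gamma=\min(2,\beta).$$
Note that $\delta^2\ge1/N$.

We write $U\prec W$ if, for every $\eta>0$, we have $U\le C_\eta N^\eta W$. The constant may depend on $n,\beta,L,\kappa,c_0$ and on any fixed order of differentiation, but on nothing else. We call $\psi$ *regular* if $\sigma^k\|\nabla^k\psi\|_\infty\prec1$ for each $k\ge0$. The quantities $\rho,\tilde h,\omega,\Omega$ are those of Lemma 2.

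*Step 1: smooth versions of $f$ and $h$.* Let $\Lambda=\log(1/\rho)$, $R=(\Lambda+L+1)^L$ and $\mathbb B=\mathbb B_{R+2}$. Then $R\prec1$, we have $V\ge\Lambda+1$ outside $\mathbb B_R$, and $\int_{|x|>R}f\prec\rho$.

Fix a smooth nondecreasing function $\vartheta$ with $\vartheta(z)=z$ for $z\le-1$ and $\vartheta(z)=0$ for $z\ge1$. The function $\Lambda+\vartheta(V-\Lambda)$ has $\mathcal C^\beta(\mathbb R^n)$ norm $\prec1$. Let $V_\sigma$ be its smoothing from Lemma 7, and put $\tilde f=e^{-V_\sigma}$. Then $\tilde f=\rho$ outside $\mathbb B_{R+1}$, and
$$|f-\tilde f|\prec\sigma^\beta\tilde f+\rho,\qquad\sigma^k\|\nabla^kV_\sigma\|_\infty\prec\sigma^{\min(k,\beta)}\quad(k\ge0).\tag{8}$$
In particular $\int_{\mathbb B}\tilde f\prec1$ and, for large $N$,
$$\tilde f(x+z)\le2\tilde f(x)\qquad(|z|\le\sigma\log N).\tag{9}$$

Splitting the integral at $|x-\mu|=\sigma\log N$ gives
$$\int(1+|x-\mu|/\sigma)^k\phi_\theta(x)\,G(d\theta)\prec\tilde h(x).\tag{10}$$
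Hence $\sigma^k|\nabla^kA|\prec\tilde h$ for every test function $A$ of size $1$, including $h$. It follows that $\omega$, $A/\tilde h$, $\sigma^2\Delta h/\tilde h$ and
$$u=\log(\tilde f/\tilde h)$$
are regular. This uses only the bounds on the covariances.

Define $\|\psi\|^2=\int_{\mathbb B}\tilde f|\psi|^2$. We need two facts about this norm.

**Lemma 4.** *For regular $\psi$ and fixed $k$, we have $\|\sigma^k\nabla^k\psi\|\prec\|\psi\|+1/N$.*

*Proof.* Let $z=N^{-\eta}$, and take an integer $K>\max(k,1/\eta)$. For $x\in\mathbb B$, the set $\mathbb V_x=\mathbb B\cap(x+\mathbb B_{z\sigma})$ contains a ball of radius $z\sigma/2$. On $\mathbb V_x$, the function $\psi$ differs from its Taylor polynomial of degree $K-1$ at $x$ by $\prec z^K\le1/N$. Equivalence of norms on polynomials gives
$$(z\sigma)^{2k}|\nabla^k\psi(x)|^2\prec(z\sigma)^{-n}\int_{\mathbb V_x}\psi^2+N^{-2}.$$
Integrate against $\tilde f$ and use (9). The result follows because $\eta$ is arbitrary. ∎

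**Lemma 5.** *There is an event of probability at least $1-CN^{-2}$ on which the sample lies in $\mathbb B_R$ and, simultaneously for all $\sigma$ in (7) and all regular $\psi$,*
$$\Big|P_N\psi-\int_{\mathbb B}\tilde f\psi\Big|\prec\delta\|\psi\|+\delta^2.$$

*Proof.* The probability that the sample leaves $\mathbb B_R$ is $\prec N^{-3}$. For integers $K\ge1$ and $j\ge0$, consider the functions with $2^{-jk}\|\nabla^k\psi\|_\infty\le1$ for $k\le K$. By Lemma 8, their restrictions to $\mathbb B$ have a uniform $1/N$-net of logarithmic size at most $C_KR^n2^{jn}N^{n/K}$. Let $x_{K,j}$ be this number plus $K+j+3\log N$.

Bernstein's inequality and a union bound show that, with probability at least $1-CN^{-2}$, every function in each of these classes satisfies
$$\Big|P_N\psi-\int_{\mathbb B}f\psi\Big|\le C\Big(\frac{x_{K,j}}N\int_{\mathbb B}f\psi^2\Big)^{1/2}+C\frac{x_{K,j}}N.$$
Choose $j$ with $2^{-j}\le\sigma<2^{1-j}$. For each $K$, a regular function belongs to the corresponding class after division by a factor $\prec1$. Moreover, $x_{K,j}\prec N^{n/K}\sigma^{-n}$, and $K$ is arbitrary. It remains to observe that (8) gives $\int_{\mathbb B}f\psi^2\prec\|\psi\|^2+\rho$ and $|\int_{\mathbb B}(f-\tilde f)\psi|\prec\sigma^\beta\|\psi\|+\rho$. ∎

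We work on this event from now on, so all means lie in $\mathbb B_R$. Outside $\mathbb B$, the functions $h$, $A$, $u$ and their derivatives are bounded by $N^C\exp\{-(|x|-R)^2/(4\sigma^2)\}$. We may therefore pass between $\mathbb B$ and $\mathbb R^n$ in integrals of these functions, at a cost of $o(1/N)$.

Define
$$d^2=\int_{\mathbb B}\frac{(\tilde f-\tilde h)^2}{\tilde f+\tilde h},\qquad W^2=d^2+\Omega.$$
Our aim is to prove that $W\prec\delta$. For all real $u$,
$$u^2+(u-1+e^{-u})\le C(1+u^2)\frac{(1-e^{-u})^2}{1+e^{-u}}.$$
As $\|u\|_\infty\prec1$, this gives
$$\|u\|^2+\int_{\mathbb B}\tilde f\,(u-1+e^{-u})\prec d^2.\tag{11}$$
Lemma 5 also gives $\|\omega\|^2\le\int_{\mathbb B}\tilde f\omega\prec\Omega+\delta\|\omega\|+\delta^2$, so
$$\|\omega\|^2\prec\Omega+\delta^2.\tag{12}$$

*Step 2: a correcting test function.* Put
$$s=\sigma^2\Delta\tilde f/\tilde f,\qquad K=\max(2,\lceil\beta\rceil),\qquad U=\sum_{k=1}^K\sigma^k|\nabla^ku|.$$
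Then $\|U\|_\infty\prec1$, and $\|U\|\prec d+1/N$ by Lemma 4 and (11). Differentiating $\tilde h=\tilde fe^{-u}$ gives, for multi-indices $i$,
$$\sigma^{|i|}\Big|\frac{\partial^ih}{\tilde h}-\frac{\partial^i\tilde f}{\tilde f}\Big|\prec U+\omega\qquad(|i|\le K).\tag{13}$$
The term $\omega$ accounts for $i=0$.

We claim that there is a test function $A$, of size $\prec\sigma^\gamma$, such that $\chi=A/\tilde h-s$ satisfies
$$|\chi|\prec\sigma^\gamma(U+\omega)+\sigma^\beta.\tag{14}$$
Let $\mathcal A_p$ consist of the functions $a$ with $\sigma^k\|\nabla^ka\|_\infty\prec\sigma^{\min(p+k,\beta)}$ for all $k\ge0$. The operator $\sigma\partial$ maps $\mathcal A_p$ into $\mathcal A_{p+1}$, and $\mathcal A_p\mathcal A_q\subset\mathcal A_{p+q}$. By (8), $V_\sigma\in\mathcal A_0$. Hence $\sigma^{|i|}\partial^i\tilde f/\tilde f\in\mathcal A_{|i|}$, and in particular $s\in\mathcal A_2$.

If $\beta\le4$, take
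$$A(x)=\int\{s(\mu)+\nabla s(\mu)^\top(x-\mu)\}\phi_\theta(x)\,G(d\theta).$$
Here $\sigma^2\|\nabla^2s\|_\infty\prec\sigma^\beta$. Taylor's theorem and (10) give $|A-sh|\prec\sigma^\beta\tilde h$, which implies (14).

If $\kappa=1$, take $A(x)=\int a(\mu)\phi_\sigma(x-\mu)\,G(d\theta)$, with $a\in\mathcal A_2$ to be chosen. Expand $a(\mu)$ about $x$ to degree $K-1$, and express the monomials in $(x-\mu)/\sigma$ through Hermite polynomials. By (10), there are numerical constants $c_{ij}$ such that
$$\Big|A-ah-\sum_{1\le|j|<K}\sum_{|i|\le|j|}c_{ij}\,\sigma^{|i|+|j|}\,\partial^ja\,\partial^ih\Big|\prec\sigma^\beta\tilde h.\tag{15}$$
The operator
$$\mathcal Ra=\sum_{1\le|j|<K}\sum_{|i|\le|j|}c_{ij}\,\sigma^{|i|+|j|}\,\partial^ja\,\frac{\partial^i\tilde f}{\tilde f}$$
maps $\mathcal A_p$ into $\mathcal A_{p+1}$. Choose $a=\sum_{l=0}^{K-1}(-\mathcal R)^ls$. Then $a\in\mathcal A_2$ and $|a+\mathcal Ra-s|=|\mathcal R^Ks|\prec\sigma^\beta$. Dividing (15) by $\tilde h$ and applying (13) proves (14).

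In either case, (12) and (14) give
$$\|\chi\|_\infty\prec\sigma^\gamma,\qquad\|\chi\|\prec\sigma^\gamma W+\delta.\tag{16}$$

*Step 3: a bound for $\nabla u$.* The function $\psi=(\sigma^2\Delta h-A)/\tilde h$ is regular, and $\|\psi\|\prec W+\delta$ by (12), (13) and (16). For large $N$, the size of $A$ is at most $1/8$. Thus (2) and (3) give $P_N\psi+\int A+\Omega/4\le C/N$. By Lemma 5,
$$\int_{\mathbb B}\tilde f\psi+\int_{\mathbb B}A+\frac\Omega4\prec\delta W+\delta^2.\tag{17}$$

Integration by parts, as in score matching [8], gives
$$\int\tilde f\,\frac{\Delta h}{\tilde h}=-\int e^u\,\nabla u^\top\nabla\tilde h=\int\tilde f|\nabla u|^2+\int u\,\Delta\tilde f.$$
Since $A/\tilde h=s+\chi$ and $\tilde f-\tilde h=\tilde f(1-e^{-u})$, the sum of the two integrals in (17) equals
$$\|\sigma\nabla u\|^2+\int_{\mathbb B}\tilde fs\,(u-1+e^{-u})-\int_{\mathbb B}(\tilde f-\tilde h)\chi+o(1/N).$$
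The term $\int\tilde fsu$, which is linear in $u$, has been cancelled to first order. This is the purpose of $A$.

By (11), the second term has absolute value $\prec\sigma^\gamma d^2$. For the third, split $\mathbb B$ according to whether $\tilde h\le2\tilde f$. This gives
$$\int_{\mathbb B}|\tilde f-\tilde h||\chi|\le\sqrt3\,d\,\|\chi\|+3d^2\|\chi\|_\infty.$$
Using (16), we conclude that
$$\|\sigma\nabla u\|^2+\Omega\prec\sigma^\gamma W^2+\delta W+\delta^2.\tag{18}$$

*Step 4: a bound for $d$.* Let $t=\tanh(u/2)=(\tilde f-\tilde h)/(\tilde f+\tilde h)$. We now use the test function
$$A=\int a(\theta)\phi_\theta\,G(d\theta),\qquad a(\theta)=\int t\,\phi_\theta,$$
which has size $1$. Write $\Xi=t-A/\tilde h=\omega t+\Xi_0$, where $\Xi_0=(th-A)/\tilde h$. By the Cauchy–Schwarz inequality,
$$\Xi_0(x)^2\le\frac1{\tilde h(x)}\int\{t(x)-a(\theta)\}^2\phi_\theta(x)\,G(d\theta).\tag{19}$$

Since $\nabla t=2\tilde f\tilde h\,\nabla u/(\tilde f+\tilde h)^2$, we have $h|\nabla t|^2\le\tilde f|\nabla u|^2$. The Gaussian Poincaré inequality therefore gives
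$$\int\tilde h\,\Xi_0^2\le\sigma^2\int h|\nabla t|^2\le\|\sigma\nabla u\|^2+o(1/N).$$

We need the same bound with the weight $\tilde f$. In (19), and in the integral defining $a(\theta)$, distances from $\mu$ greater than $(\sigma/2)\log N$ contribute $o(1/N)$. Hence
$$\Xi_0(x)^2\le C\sigma^{-n}\int_{|z|\le\sigma\log N}\{t(x+z)-t(x)\}^2dz+1/N.$$
Write each increment as an integral of $\nabla t$ along a segment, and use (9). We obtain $\|\Xi_0\|^2\prec\|\sigma\nabla u\|^2+1/N$. Together with (12), these bounds show that
$$w^2:=\int_{\mathbb B}(\tilde f+\tilde h)\,\Xi^2\prec\|\sigma\nabla u\|^2+\Omega+\delta^2.$$

Now
$$d^2=\int_{\mathbb B}(\tilde f-\tilde h)\,\Xi+\Big(\int_{\mathbb B}\tilde f\,\frac A{\tilde h}-\int_{\mathbb B}A\Big).$$
The first term is at most $dw$. As $\|A/\tilde h\|\le d+w$, Lemma 5 and (3) show that the second is $\prec\Omega+\delta(d+w)+\delta^2$. Consequently,
$$d^2\prec\|\sigma\nabla u\|^2+\Omega+\delta^2.\tag{20}$$

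*Step 5: conclusion.* Inequalities (18) and (20) give $W^2\prec\sigma^\gamma W^2+\delta W+\delta^2$. Since $\sigma^\gamma\le N^{-c_0\gamma}$, the first term on the right can be absorbed. Therefore
$$d^2+\Omega\prec\delta^2.\tag{21}$$
On $\mathbb B$, the squared Hellinger distances from $f$ to $\tilde f$, from $\tilde f$ to $\tilde h$, and from $\tilde h$ to $h$ are respectively $\prec\sigma^{2\beta}+\rho$, at most $d^2$, and $\prec\rho$. Both $f$ and $h$ have mass $o(1/N)$ outside $\mathbb B$. Thus $\mathrm{He}^2(f,h)\prec\delta^2$. ∎

### 2.4 Proof of Theorem 3(c)

In this subsection, $G$ is a distribution of means, $v=\sigma^2$, and constants may depend on the sample and on $b$. The update in Algorithm 1 makes sense for any probability measure $G$. The new measure $G^+$ is the image of $D\,G$ under $T$, and
$$v^+=\max\Big\{b^2,\frac N{N+1}S\Big\},\qquad S=\frac1n\mathrm E|X-T(M)|^2.$$

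We first study the iterates $(G_k,v_k)$ started from $G_0$ itself, without stopping. For $k\ge1$, the measure $G_k$ is supported on the convex hull $\mathbb K$ of the sample, and $v_k$ lies in a compact interval $[b^2,\bar v]$. For all such states, $D$ is bounded above and away from zero on $\mathbb K$.

*Step 1: ascent.* Put
$$\ell(G,v)=P_N\log h-\frac n{2N}\log v,\qquad q(z)=-\frac n2\Big\{\Big(1+\frac1N\Big)\log z+\frac Sz\Big\}.$$
The updated mixture satisfies
$$\frac{h^+(x)}{h(x)}=\mathrm E\Big[D(M)\frac{\phi_{\sqrt{v^+}}(X-T(M))}{\phi_{\sqrt v}(X-M)}\,\Big|\,X=x\Big].$$
By Jensen's inequality,
$$\ell(G^+,v^+)-\ell(G,v)\ge\int D\log D\,dG+\frac{\mathrm E|T(M)-M|^2}{2v}+q(v^+)-q(v).\tag{22}$$

The point $v^+$ maximizes $q$ on $[b^2,\infty)$, and $q$ is strongly concave in $1/z$ there. Hence $q(v^+)-q(v)\ge c(v^+-v)^2$. Comparison with the feasible point $v+c'(v-b^2)q'(v)$, for a small constant $c'$, also gives $q(v^+)-q(v)\ge c(v-b^2)q'(v)^2$.

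Direct differentiation shows that
$$\nabla D(\mu)=\frac{D(\mu)(T(\mu)-\mu)}v,\qquad\partial_v\ell=q'(v)+\frac{\mathrm E|T(M)-M|^2}{2v^2}.$$
Define
$$\Gamma(G,v)^2=\int\{(D-1)^2+|\nabla D|^2\}\,dG+(v-b^2)(\partial_v\ell)^2.$$
With $\ell_k=\ell(G_k,v_k)$, inequality (22) now yields
$$\ell_{k+1}-\ell_k\ge c\{\Gamma(G_k,v_k)^2+(v_{k+1}-v_k)^2\}\qquad(k\ge1).\tag{23}$$
In particular, $\ell_k$ increases to a finite limit $\ell_\infty$.

*Step 2: convergence.* We reduce to finite dimension by Carathéodory's theorem, as in [13]. Fix $(G,v)$ and its functions $h$ and $D$. There is a probability measure with at most $N+3$ atoms in $\mathbb K$ that gives the same integrals as $G$ to the following $N+2$ functions of $\mu$:
$$\phi_{\sqrt v}(X_j-\mu)\ \ (j\le N),\qquad(D-1)^2+|\nabla D|^2,\qquad P_N\big[\partial_v\phi_{\sqrt v}(\cdot-\mu)/h\big].$$
This measure has the same values $h(X_j)$, and hence the same $D$, $\ell$ and $\Gamma$.

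The function
$$F(a,\mu_1,\dots,\mu_{N+3},z)=\ell\Big(|a|^{-2}\sum_ia_i^2\delta_{\mu_i},\ b^2+z^2\Big)$$
is real analytic near the compact set where $|a|=1$, $\mu_i\in\mathbb K$ and $b^2+z^2\le\bar v$. On this set, its partial derivatives are $2a_i(D(\mu_i)-1)$, $a_i^2\nabla D(\mu_i)$ and $2z\,\partial_v\ell$. Thus $|\nabla F|\le2\Gamma$.

Let $r_k=\ell_\infty-\ell_k$. Lemma 9 and (23) give an exponent $p<1$ such that $r_k^p\le C\sqrt{r_k-r_{k+1}}$ for large $k$. As in [1], it follows that
$$\sqrt{r_k-r_{k+1}}\le C\,\frac{r_k-r_{k+1}}{r_k^p}\le C'\big(r_k^{1-p}-r_{k+1}^{1-p}\big)$$
whenever $r_k>0$. Summing and using (23), we obtain
$$\sum_{k\ge1}\{\Gamma(G_k,v_k)+|v_{k+1}-v_k|\}<\infty.$$

For a starting point $y_0$, put $w_0=1$, $y_{k+1}=T_k(y_k)$ and $w_{k+1}=w_kD_k(y_k)$. Regarded as functions of $y_0$, these represent $G_k$ as the image of $w_kG_0$ under $y_k$. The last display gives
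$$\sum_{k\ge1}\int\{|w_{k+1}-w_k|+w_k|y_{k+1}-y_k|\}\,dG_0<\infty.$$
Hence $w_k\to w_\infty$ in $\mathcal L_1(G_0)$ and almost everywhere, and $y_k\to y_\infty$ almost everywhere on $\{w_\infty>0\}$. So $G_k$ converges weakly to the image $G_\infty$ of $w_\infty G_0$ under $y_\infty$, and $v_k\to v_\infty$. By continuity, $\Gamma(G_\infty,v_\infty)=0$. Thus $D_\infty(\mu)=1$ and $T_\infty(\mu)=\mu$ for $G_\infty$-almost every $\mu$.

*Step 3: the limit lies on the floor.* The map $T_k$ depends smoothly on $v_k$ and the numbers $h_k(X_j)$. Therefore $T_k\to T_\infty$ in $\mathcal C^1$ on compact sets. Moreover,
$$\nabla T(\mu)=\operatorname{Cov}(X\mid M=\mu)/v,$$
which is positive definite because the sample does not lie in a hyperplane.

As $G_0$ is absolutely continuous, Lemma 3 shows that $\operatorname{Cov}(X\mid M=\mu)\preceq v_\infty I$ for $G_\infty$-almost every $\mu$. Hence $S_\infty\le v_\infty$. The relation
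$$v_\infty=\max\Big\{b^2,\frac N{N+1}S_\infty\Big\}$$
then forces $v_\infty=b^2$. At the limit, we also have $P_N[\sigma^2\Delta h/h]=n(S_\infty/v_\infty-1)\le0$.

*Step 4: finitely many components.* The limit satisfies (S1)–(S3) and $\sigma\le2b$, all with strict inequality. The same is therefore true of $(G_{k_0},v_{k_0})$ for some finite $k_0\ge1$.

The update is continuous under weak convergence of $G$ and convergence of $v$ in $(0,\infty)$. Indeed, $D$ and $T$ are bounded in $\mu$, and are jointly continuous in $\mu$, $v$ and the positive numbers $h(X_j)$. Almost surely, $m^{-1}\sum_{i\le m}\delta_{\mu_i}$ converges weakly to $G_0$. The $k_0$-th iterate with $m$ components thus converges to $(G_{k_0},v_{k_0})$, and it meets the stopping rule for all large $m$. ∎

### 2.5 Proof of Theorem 3(d)

The output belongs to $\mathcal F_N(1)$ and has $b_N\le\sigma\le2b_N$. The assertions about $\hat h_N$ follow from parts (a) and (b).

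For later iterates, we use the notation of Section 2.3, with $h=\hat h_N$ and $c_0=1/(4\beta+2n)$. A later iterate $h'$ has scale at least $b_N\ge\sigma/2$, so it is a mixture of translates of $\phi_{\sigma/2}$. Hence $u'=\log\{\tilde f/(h'+\rho)\}$ is regular.

By (22), $P_N\log h'\ge P_N\log h-n/N$. Together with (4), this gives $P_Nu'\le P_Nu+2\Omega+n/N$. Lemma 5, (11) and (21) then yield
$$\int_{\mathbb B}\tilde f(u'-u)\prec\delta\|u'\|+\delta^2.$$
Put $\mathcal K(u)=\int_{\mathbb B}\tilde f(u-1+e^{-u})$. The left-hand side equals
$$\mathcal K(u')-\mathcal K(u)+\int_{\mathbb R^n\setminus\mathbb B}(h'-h).$$
We have $\mathcal K(u)\prec\delta^2$ by (11) and (21). Also, $\|u'\|^2\prec\mathcal K(u')$, because $\|u'\|_\infty\prec1$. It follows that
$$\mathcal K(u')+\int_{\mathbb R^n\setminus\mathbb B}h'\prec\delta^2.$$
Since $(1-e^{-z/2})^2\le z-1+e^{-z}$, the last step of Section 2.3 gives $\mathrm{He}^2(f,h')\prec\delta^2$. ∎

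## 3 Comments and discussion

### 3.1 Relationship to Theorems 1 and 2

Theorem 1 says that good normal mixtures exist. Theorem 3(a) says that every fixed point of EM with comparable covariances and a scale in the appropriate range is such a mixture, in the $\mathcal L_1$ sense. It assumes no continuity, moments or entropy of $f$, and membership of $\mathcal F_N(\kappa)$ can be checked from the fit.

This is compatible with the existence of poor stationary points. For example, $m$ copies of the best single normal pdf form a fixed point for every $m$, but its scale does not tend to zero.

In Theorem 2 the variance is held fixed, so (S3) need not hold. This condition cannot be omitted: a single component at the sample mean satisfies (S1) and (S2) for every $\sigma$. For a fit with fixed covariance $\sigma^2I$, condition (S3) asks that the within-component variance $\mathrm E|X-M|^2/n$ be at most $(1+1/N)\sigma^2$.

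### 3.2 The rate

The exponent $2\beta/(2\beta+n)$ is the minimax exponent for $\beta$-smooth densities under squared Hellinger loss [20, 25]. For normal mixtures on the line, it is attained up to logarithms by posterior distributions [11] and by penalized global maximum likelihood [14].

The iteration that defines $a$ in Section 2.3 resembles the bias correction of [11]. There, the correction produces a good mixture with which the estimator is compared. Such a comparison is unavailable at an arbitrary fixed point. We instead use the correction to choose a direction in which to test stationarity.

Every finite normal mixture with nonsingular covariances belongs to $\mathcal H(\beta,L)$ for each $\beta$, with a suitable $L$. For such a target and $0<\eta<1/n$, Theorem 3(b) shows that the floor $b=N^{-\eta}$ gives
$$\mathrm{He}^2(f,\hat h_N)\le CN^{-1+n\eta+\epsilon}$$
with high probability. The exponent is arbitrarily close to the parametric one, and no separation of the true components is needed.

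### 3.3 Limitations

Parts (a) and (b) hold for every number of components. Part (c) is qualitative: the required $m$ depends on the sample and on the initial draws, and our proof does not prevent it from being much larger than $N$. The floor that gives the minimax exponent depends on $\beta$.

Part (c) is proved only for a shared spherical covariance. The divisor $N+1$ is needed only to deduce $v_\infty=b^2$ from $S_\infty\le v_\infty$. With the divisor $N$, the same proof leaves one other possibility, namely a limit at which every within-component covariance equals $v_\infty I$ exactly.

We do not know whether the restriction $\beta\le4$ for $\kappa>1$ can be removed, or whether $N^\epsilon$ can be replaced by a power of $\log N$.

## Appendix A: Technical results

**Lemma 6.** *For any pdf $f$, the cubic histogram with bin width $a_N$ converges to $f$ in $\mathcal L_1$ almost surely, provided that $a_N\to0$ and $Na_N^n\to\infty$.*

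**Lemma 7.** *Let $\varphi$ be smooth and supported in $\mathbb B_1$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For $F\in\mathcal C^\beta(\mathbb R^n)$ and $\sigma\le1$, put $F_\sigma=F\star\sigma^{-n}\varphi(\cdot/\sigma)$. Then*
$$\|F_\sigma-F\|_\infty\le C\sigma^\beta\|F\|_{\mathcal C^\beta},\qquad\sigma^k\|\nabla^kF_\sigma\|_\infty\le C_k\sigma^{\min(k,\beta)}\|F\|_{\mathcal C^\beta}.$$

**Lemma 8.** *For $r\ge1$ and $0<\eta\le1$, the functions on $\mathbb B_r$ whose derivatives of orders $0,\dots,K$ are bounded by $1$ have a uniform $\eta$-net of logarithmic size at most $C(n,K)\,r^n\eta^{-n/K}$.*

**Lemma 9** (Łojasiewicz's inequality). *Let $F$ be real analytic near a compact set, and let $l\in\mathbb R$. There are $p\in[1/2,1)$ and $C,\eta>0$ such that $|F-l|^p\le C|\nabla F|$ at all points of the set where $|F-l|<\eta$.*

**Lemma 10** (Bernstein and Gaussian Poincaré inequalities). *If $|\psi|\le1$ and $x>0$, then, with probability at least $1-2e^{-x}$,*
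$$\Big|P_N\psi-\int f\psi\Big|\le\Big(\frac{2x}N\int f\psi^2\Big)^{1/2}+\frac{2x}N.$$
*If $\Sigma\preceq\sigma^2I$ and $t$ is Lipschitz, then*
$$\int\Big(t-\int t\phi_\theta\Big)^2\phi_\theta\le\sigma^2\int|\nabla t|^2\phi_\theta.$$

## Appendix B: Sources of results

Lemma 6 is in [6, Ch. 3]. Lemma 7 is the standard estimate for higher-order kernels, obtained by subtracting a Taylor polynomial under the integral (cf. [20, Ch. 1]). Lemma 8 is the Kolmogorov–Tikhomirov bound, in the form of [21, Thm. 2.7.1]. The local form of Lemma 9 is stated in [1], and the form above follows by a finite covering. Both inequalities in Lemma 10 can be found in [2, Chs. 2–3].
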